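# Streaming k-means with Nearly Optimal Service Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to cluster a data set that does not fit in memory is to put each arriving point into one of $\kappa$ clusters, merge clusters when space runs out, and remember only their sizes and centers of mass. Shindler, Wong and Meyerson showed that with $\kappa=\Theta(k\log n)$, the cost of these clusters can be brought close to 4 times the optimum $k$-means cost. We improve the ratio to $1+\varepsilon$ and remove the dependence on $n$. Our algorithm makes one pass over a stream in any order and stores $\tilde O(k/\varepsilon^2)$ points, which is $O(k\log k)$ for fixed $\varepsilon$. We also prove that a power of $\log k$ is necessary: ratio $1.01$ requires $\Omega(k\sqrt{\log k}/\log\log k)$ clusters, even with unlimited time and side memory.

## 1 Introduction

In the Euclidean $k$-means problem we receive $n$ points of $\mathbb R^d$ and look for $k$ centers that minimize the total squared distance from the points to their nearest centers. Let $C^*$ be this minimum. In the *streaming model* the points are read once, and few of them can be kept.

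Shindler, Wong and Meyerson [18] approach the problem by maintaining a *sketch*: a partition of the points read so far into at most $\kappa$ clusters. A point is placed in a cluster when it arrives. Clusters may later be merged, but they are never split. The *service cost* of a sketch is the total squared distance from each point to the center of mass of its own cluster. It is an upper bound on the usual cost of those $\kappa$ centers. A sketch also describes an actual clustering of the data, in which every point was labeled on arrival and every cluster's size, mean and cost are known exactly.

The main theorem of [18] (Theorem 3 there) gives service cost $O(C^*)$ with $\kappa=\Theta(k\log n)$, with probability $1-1/\mathrm{poly}(n)$. The ratio tends to 4 when the constants are large and many copies run in parallel. The authors remark that on real data the service cost might be no larger than $C^*$. We show that cost $(1+\varepsilon)C^*$ can be guaranteed on every input.

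We count arithmetic operations and real words, and a stored point occupies $O(d)$ words. The stream is fixed in advance. Distinct input points are at distance at least 1, which we use only to choose the first facility cost.

### 1.1 Our Contributions

We give a one-pass algorithm whose service cost is at most $(1+\varepsilon)C^*$ with probability $1-\eta$. Both its number of clusters and its total memory, in points, are

$$\kappa=O\!\left(\frac{\log^4(1/\varepsilon)}{\varepsilon^2}\Big(k\log\frac k\varepsilon+\log\frac1\eta\Big)\right).\tag{1}$$

For fixed $\varepsilon$ and $\eta=1/\mathrm{poly}(n)$, this is $O(k\log k+\log n)$, within the asymptotic budget of [18]. For constant $\eta$ it does not depend on $n$.

We also prove that no sketch with $O(k)$ clusters has ratio $1.01$. Thus, for each fixed $\varepsilon\le0.01$, the number of clusters needed for ratio $1+\varepsilon$ is $k(\log k)^{\Theta(1)}$.

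### 1.2 Previous Work

Clustering by irrevocable merges underlies BIRCH [20] and was formalized by Charikar, Chekuri, Feder and Motwani [7]. Fotakis [10] obtained a constant ratio for $k$-median in this model with $O(k)$ clusters, without limiting side memory.

The streaming algorithms closest to ours run Meyerson's online facility location algorithm [17] with increasing facility costs [8, 6, 18]. Braverman, Lang, Levin and Rudoy [5] obtained a weighted summary with ratio $2+\varepsilon$ for metric $k$-median in $O(\varepsilon^{-3}k\log n)$ space, and a lower bound of 2 for general metrics. Related online versions of $k$-means have constant or logarithmic ratios [15, 4]. We know of no earlier sketch of size near-linear in $k$ with service cost $(1+\varepsilon)C^*$ in high dimension.

A second line of work uses coresets. The streaming constructions of [9, 19] take $\tilde O(dk/\varepsilon^4)$ words and yield $k$ centers of cost $(1+\varepsilon)C^*$. They do not yield a sketch, because the points have been discarded by the time the centers are chosen. Our lower bound shows that the two tasks really differ. Our memory has a better dependence on $\varepsilon$, but we output more than $k$ centers, so neither result implies the other. Offline, ratio $1+\varepsilon$ with $O(k\log(1/\varepsilon))$ centers is achievable in polynomial time for fixed $\varepsilon$ [16, 13].

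We use several known ideas. Replacing a facility by a new one inside a shrinking radius is due to Fotakis [10, 11]. Approximating a center by the mean of a few points goes back to [14], and our greedy choice of those points is in the style of [2]. Doubling scores and sampling from the increments comes from online set cover [1]. Lemma 3 uses the farthest-first order of [12]. The lower bound is built on the graph of matrices that differ in rank one, known as the shortcode graph [3].

## 2 Algorithm and Theory

The algorithm works in phases, each with a facility cost $f$. A phase reads *items*, which are weighted points. An item is either a stream point or an old cluster, represented by its size and center of mass.

A phase starts empty and creates two kinds of facility, each with its own cluster.

- *Scouts* are opened at sampled items. A scout $y$ has a radius $R_y$ and may move to a sampled item within that radius. This lets one scout follow a stream that converges through many scales, which removes the factor $\log n$.
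- *Fixed facilities* are opened at means of a few sampled items. They supply the accuracy that single data points cannot.

Let $\varepsilon\le1/100$, and let $T$ be the limit on the number of scouts in a phase. Put $M=\lceil4\ln(e^2/\varepsilon)\rceil$. Let $q$ be the largest integer $t$ with $\varepsilon(t-1)\le8\sum_{i\le t}1/i$, so that $q=O(\varepsilon^{-1}\log(1/\varepsilon))$.

**Algorithm 1** Process an item $x$ of weight $w_x$

1. Let $y$ be the scout nearest to $x$. Let $\delta$ and $\delta'$ be the distances from $x$ to the nearest and second nearest scouts ($\infty$ if absent).
2. With probability $\min\{1,w_x\delta^2/f\}$, declare $x$ an *event* of *length* $\delta$ and do the following.
   - If $y$ exists, $\delta\le R_y$ and $\delta'\ge10\delta$, then *move* $y$ to $x$. The move is *deep* if $\delta'\ge\delta/\varepsilon^4$, and then $y$ keeps its cluster. Otherwise it is *shallow*, and $y$ leaves its cluster behind and starts an empty one.
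   - If there is no move, the event is an *opening*. Create a scout at $x$, call it $y$, and run Algorithm 2.
   - In both cases set $R_y\leftarrow\delta/10$.
3. If $4\|x-y\|<R_y$, set $R_y\leftarrow\max\{4\|x-y\|,\ (R_y^{-2}+w_x/f)^{-1/2}\}$.
4. Add $x$ to the cluster of the nearest among $y$ and the fixed facilities, preferring $y$ in a tie.

A *candidate* is a set $\tau$ of at most $q$ earlier openings. It has a score $\pi(\tau)$, and if it is nonempty it has an unweighted mean $\mu(\tau)$. Initially the only candidate is $\emptyset$, whose score is always 1.

**Algorithm 2** Update the fixed facilities at an opening $x$

1. Let $\rho$ be the least radius such that the nonempty candidates with mean within $\rho$ of $x$ have total score at least 1. For nonempty $\tau$, let $\nu(\tau)$ be $\pi(\tau)$, $\gamma\pi(\tau)$ or $0$ according as $\|x-\mu(\tau)\|$ is less than, equal to or greater than $\rho$. Choose $\gamma\in(0,1]$ so that $\nu$ sums to 1. If there is no such radius, take $\rho=\infty$.
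2. Define increments $\iota(\tau)=\nu(\tau)$ for the existing nonempty candidates, and $\iota(\tau\cup\{x\})=\pi(\tau)/(2T+1)$ for every existing $\tau$ with $|\tau|<q$.
3. Add the increments to the scores, with new candidates starting from 0.
4. Make $M$ independent draws. Each selects $\tau$ with probability $\iota(\tau)/2$, and selects nothing with the remaining probability. Open a fixed facility at the mean of each selected candidate.

By induction, the total score is at most $2T+1$ and each opening adds at most 2. So step 4 is well defined.

A *run* applies Algorithm 1 to a fixed sequence of items until the sequence ends or $T$ scouts have been opened. Fix a set $C$ of at most $k$ centers, and write $\mathrm{cost}(Z,C)=\sum_{x\in Z}w_x\,\mathrm{dist}(x,C)^2$. In the next two theorems $b\ge1$ is an absolute constant, $\lambda\ge1$, and we assume

$$T\ge\varepsilon^{-2}\big(k\log^2(1/\varepsilon)\log T+\lambda\big).\tag{2}$$

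All proofs are in the appendix.

**Theorem 1.** *With probability at least $1-3e^{-\lambda}$, after every prefix $Z$ of a run, the service cost of the items of $Z$ is at most $(1+b\varepsilon)\,\mathrm{cost}(Z,C)+b\varepsilon fT$.*

**Theorem 2.** *A run always creates $O(T\log(1/\varepsilon))$ clusters. With probability at least $1-e^{-\lambda}$, after every prefix $Z$ there are at most $b\,\mathrm{cost}(Z,C)/f+b\varepsilon T$ scouts.*

The complete algorithm keeps the clusters of the last $J=\lceil\log_2(16b/\varepsilon^2)\rceil$ phases separate. Phase $i=0,1,\dots$ has budget $B_i=2^i/4$ and facility cost $f=B_i/T$. It proceeds as follows.

- At its start, each nonempty cluster of phase $i-J$ (if $i\ge J$) becomes an item in a queue.
- It reads from the queue, and reads from the stream only when the queue is empty.
- It ends after the item that opens its $T$-th scout. It also ends if adding the current item would raise the service cost of its items above $B_i$. That item then goes to the queue.

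**Theorem 3.** *For all $\varepsilon,\eta\in(0,1/2]$, there is a one-pass algorithm that maintains a sketch with at most $\kappa$ clusters in $O(\kappa d)$ words, where $\kappa$ is as in (1). With probability at least $1-\eta$, its final service cost is at most $(1+\varepsilon)C^*$ and its running time is*

$$O(n\kappa d)+d\,\kappa^{O(\varepsilon^{-1}\log(1/\varepsilon))}\log(2+C^*).$$

*The algorithm does not need to know $n$ or $C^*$.*

As in [18], one can finish with a batch algorithm. If the service cost is $V$, the weighted cluster means have $k$-means optimum at most $(\sqrt V+\sqrt{C^*})^2$. An $\alpha$-approximation on them therefore gives a partition of the data into $k$ clusters of cost at most

$$V+\alpha(\sqrt V+\sqrt{C^*})^2\le(1+\varepsilon)(1+4\alpha)C^*.$$

The same calculation with $V=4C^*$ gives the factor $4+9\alpha$.

## 3 A Lower Bound

The factor $\log k$ in Theorem 3 pays for learning which candidates to open. A loss of this kind cannot be avoided.

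**Theorem 4.** *There is a constant $c>0$ such that, for all large $k$, some distribution on streams of $O(k\log k)$ points has the following property. Every algorithm that maintains a sketch with at most $c\,k\sqrt{\log k}/\log\log k$ clusters has service cost above $1.01\,C^*$ with probability at least $0.9$. The algorithm may be randomized and may use unlimited time and side memory.*

The hard stream comes in rounds. Each round can be split into $k$ clusters in many equally good ways, and one of those ways fits all the rounds. The algorithm must commit before it can tell which one that is.

## 4 Discussion of Results

A gap remains between about $k\sqrt{\log k}$ and $k\log k$ clusters, and we do not know the best dependence on $\varepsilon$. Our results are theoretical. The constants are large, and the additive term in the running time is polynomial only for fixed $\varepsilon$. We make no claim to match the practical speed of [18].

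## A Proof of Theorem 1

A cluster whose items all use the same center of $C$ costs no more than those items pay in $C$. So errors matter only at places and scales where two centers compete. We show that there are $O(k\log(1/\varepsilon))$ of these and bound the loss at each.

For an item $x$, let $\delta_x$ and $\delta'_x$ be the distances in step 1 of Algorithm 1, and let $p_x$ be its event probability. If $x$ is not an event, then $w_x\delta_x^2=fp_x$. For any location $x$, let $c_x$ be a nearest center in $C$, and let $r_x=\|x-c_x\|$.

If $0<\delta_x<\infty$, the *scale* $s_x$ is the integer power of two with $s_x/2<\delta_x\le s_x$. A *stay* of a scout lasts from an event that places it until its next move. The items of the stay are those for which this scout is the $y$ of step 3 during that time. Every item belongs to exactly one stay.

**Lemma 1.** *Suppose $\phi_x\in[0,1]$ is determined before the coin for $x$ is tossed. Each of the following holds for all prefixes simultaneously with probability at least $1-e^{-\lambda}$:*

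$$\sum_x\phi_xp_x\le2\sum_{\text{events }x}\phi_x+2\lambda,\qquad\qquad\sum_{\text{events }x}\phi_x\le2\sum_x\phi_xp_x+\lambda.$$

*Proof.* For a Bernoulli variable $X$ of mean $p$ and $\phi\in[0,1]$, we have $E\,e^{-\phi X}\le e^{-\phi p/2}$ and $E\,e^{\phi X}\le e^{2\phi p}$. Apply the maximal inequality to the two resulting nonnegative supermartingales. □

**Lemma 2.** *The scouts have the following properties.*

*(a) After an event $x$, its scout always lies within $\delta_x/9$ of $x$ and has radius at most $\delta_x/10$. Two events of the same scale $s$ are more than $s/3$ apart.*

*(b) If two scouts are at distance $\ell$ at some time, each remains within $\ell/7$ of its position at that time.*

*(c) If a stay at position $y$ ends with a move of length $m$, its items at distance less than $m/4$ from $y$ have total weight at most $f/m^2$.*

*(d) Suppose a stay at $y$ began with an event of length at least $20\delta$, and the radius has fallen below $\delta$. Then its items within $\delta/2$ of $y$ have total weight at least $3f/(4\delta^2)$.*

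*Proof.* (a) Radii never increase, and each move is at most a tenth as long as the scout's previous event. Summing gives the first claim. A later event of scale $s$ is more than $s/2$ from every scout, and $1/2-1/9>1/3$.

(b) A move of length $\delta$, made while another scout is at distance $\ell$, satisfies $10\delta\le\delta+\ell$. So the first of the two scouts to move travels at most $10\ell/81<\ell/8$ in total. The second makes its first move when they are at distance at most $9\ell/8$, so it travels at most $10\ell/72<\ell/7$.

(c) The radius $R$ is at least $m$ throughout the stay. Each item in question therefore raises $R^{-2}$ by exactly $w_x/f$.

(d) The radius starts at $2\delta$ or more. Any update that ends with $R<2\delta$ comes from an item within $\delta/2$ of $y$, and it raises $R^{-2}$ by at most $w_x/f$. Together these updates raise $R^{-2}$ from at most $1/(4\delta^2)$ to more than $1/\delta^2$. □

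Put $\Lambda=\varepsilon^{-5}$. For a finite set $P$, a point $c\in P$ and a scale $s$, let $g_P(c,s)$ be the largest distance from $c$ to a point of $P$ that does not exceed $\Lambda s$. It may be zero. Define

$$\chi_P(c,s)=\min\{1,\ (\Lambda\,g_P(c,s)/s)^2\}.$$

**Lemma 3.** *Consider any family of pairs $(c,s)$, with $c\in P$ and $s$ a power of two, in which points paired with the same $s$ are more than $s/\Lambda$ apart. Then $\sum\chi_P(c,s)=O(|P|\log(1/\varepsilon))$.*

*Proof.* Order $P$ as $u_1,u_2,\dots$ so that each point is as far as possible from its predecessors. Let $\rho_j$ be that distance, with $\rho_1=\infty$. The points of $P_r=\{u_j:\rho_j>r\}$ are more than $r$ apart, and every point of $P$ is within $r$ of $P_r$.

Fix $s$. Map the point of each pair of scale $s$ to a nearest point of $P_{s/(2\Lambda)}$. This map is injective. If the image $u_j$ has $\rho_j\le4\Lambda s$, charge 1 to $j$. Each $j$ is charged in this way at $O(\log\Lambda)$ scales.

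The remaining points of scale $s$ are more than $3\Lambda s$ apart. Take one of them, $c$, with $g=g_P(c,s)>0$, and take $c'\in P$ at distance $g$ from it. The nearest points of $P_{g/3}$ to $c$ and $c'$ are distinct and at most $5g/3$ apart. The later of them, $u_j$, has $g/3<\rho_j\le5g/3$ and lies within $4\Lambda s/3$ of $c$. Charge $\chi_P(c,s)$ to $j$.

No other remaining pair of this scale charges $j$. The charge is at most $\min\{1,(3\Lambda\rho_j/s)^2\}$, and it occurs only if $s\ge\rho_j/(2\Lambda)$. Over all $s$, these charges sum to $O(\log\Lambda)$. □

For an item with $0<\delta_x<\infty$, write $\chi(x)=\chi_C(c_x,s_x)$. We call such an item

- *close* if $r_x\le\delta_x/100$, and *distant* otherwise;
- *solitary* if $\delta'_x\ge\delta_x/\varepsilon^2$ and $r_x\le4\delta_x/\varepsilon$;
- *contested* if $\delta_x/100<r_x<\delta_x$ and $\chi(x)=1$;
- *unserved* if it is contested and, when it arrives, no fixed facility is within squared distance $r_x^2+2\varepsilon s_x^2$ of it.

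All these properties are determined before the coin for $x$ is tossed.

**Lemma 4.** *The sum of $\chi(x)$ over all events that are close or solitary is $O(k\log(1/\varepsilon))$.*

*Proof.* By Lemma 2(a), close events of the same scale $s$ have centers more than $s/4$ apart. Lemma 3 applies to them directly.

Next suppose that three solitary events $z_1,z_2,z_3$ of scale $s$, in this order, have centers pairwise within $2s/\Lambda$. Then the events are pairwise within $9s/\varepsilon$. When $z_2$ arrives, the scout of $z_1$ is within $10s/\varepsilon<\delta'_{z_2}$ of it, so that scout is the nearest. Its radius is at most $s/10<\delta_{z_2}$, so $z_2$ opens a second scout. Both scouts are within $10s/\varepsilon<\delta'_{z_3}$ of $z_3$ when it arrives, which is a contradiction.

At each scale, repeatedly select a remaining solitary event of largest $\chi$, and remove all events whose center is within $s/\Lambda$ of its center. Each selection removes at most two events, including itself. Lemma 3 applies to the selected events. □

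**Lemma 5.** *With probability at least $1-e^{-\varepsilon T}$, there are $O(\varepsilon T)$ unserved events.*

*Proof.* For each $s$, choose a maximal set of centers that have $\chi_C(c,s)=1$ and are more than $s/\Lambda$ apart. Call each chosen pair $(c,s)$ a *group*. By Lemma 3 there are $O(k\log(1/\varepsilon))$ groups. By a fixed rule, assign each contested item $x$ to a group $(c,s)$ with $s=s_x$ and $\|c-c_x\|\le s/\Lambda$. Then $\|x-c\|\le1.01s$ and $\|x-c\|^2\le r_x^2+\varepsilon s^2$.

Only the first event of a group can be a move. Indeed, its scout is within $3s<10\delta_x$ of any later event $x$ of the group, and has radius less than $\delta_x$. Whether or not that scout is nearest to $x$, the test for a move fails.

For the analysis, keep a set $\tau$ for each group, initially empty. We divide the openings $x$ of the group into three kinds.

*Mistakes.* The opening is a mistake if $\tau=\emptyset$ or $\|x-\mu(\tau)\|^2>\|x-c\|^2+\varepsilon s^2$. In that case we add $x$ to $\tau$. Let $x_1,\dots,x_t$ be the mistakes, and let $\mu_i$ be the mean of the first $i$. The update formula for variance gives

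$$\sum_{i=2}^t\frac{i-1}{i}\|x_i-\mu_{i-1}\|^2=\sum_{i=1}^t\|x_i-\mu_t\|^2\le\sum_{i=1}^t\|x_i-c\|^2 .$$

Hence $\varepsilon s^2(t-1)/2\le\sum_i\|x_i-c\|^2/i\le4s^2\sum_{i\le t}1/i$. So $t\le q$, and $\tau$ is always a candidate.

*Thin openings.* For an opening that is not a mistake, let $N_x$ be the set of nonempty candidates whose mean is within $\|x-\mu(\tau)\|$ of $x$. The opening is thin if their total score is below 1. In that case $\pi(\tau)<1$, and Algorithm 2 doubles $\pi(\tau)$. The score of the group's current set starts at 1. It decreases only at a mistake, when it is divided by $2T+1$. So the group has at most $q\log_2(2T+1)+1$ thin openings.

Over all groups, the events counted so far number $O(kq\log(1/\varepsilon)\log T)$. By (2) this is $O(\varepsilon T)$.

*Full openings.* These are the remaining openings. For a full opening $x$, the function $\nu_x$ computed in Algorithm 2 sums to 1 and is supported on $N_x$. If $x$ is unserved, then no member of $N_x$ was drawn before $x$.

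Condition on all the event coins. They determine the scouts, the scores and the three kinds of opening, and they are independent of the draws. Fix a set $I$ of full openings. For a candidate $\sigma$ with $\sum_{x\in I}\nu_x(\sigma)>0$, let $x^*$ be the last member of $I$ with $\nu_{x^*}(\sigma)>0$. If all of $I$ is unserved, then $\sigma$ was not drawn before $x^*$.

The increments of $\sigma$ before $x^*$ sum to its score at that time. This score is at least $\nu_{x^*}(\sigma)$. It is also at least the sum of $\nu_x(\sigma)$ over the earlier members of $I$. So it is at least $\frac12\sum_{x\in I}\nu_x(\sigma)$. Summing over $\sigma$, the draws must avoid increments totaling at least $|I|/2$. This has probability at most $e^{-M|I|/4}$.

Take $j=\lceil\varepsilon T\rceil$. The probability that at least $j$ full openings are unserved is at most

$$\binom Tj e^{-Mj/4}\le\Big(\frac e\varepsilon\,e^{-M/4}\Big)^j\le e^{-j}.\qquad\square$$

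The service cost of a cluster is at most its cost about any reference point. We choose reference points with the following map. For a location $a$, let $\hat a=a$ if some center of $C$ is at a distance in $[\varepsilon r_a,\ r_a/\varepsilon]$ from $c_a$. Otherwise let $\hat a=c_a$.

**Lemma 6.** *Let $x$ and $a$ be any locations.*

*(a) $\|x-\hat a\|\le(1+3\varepsilon)\max\{\|x-a\|,r_x\}$.*

*(b) Let $u$ be an item with $0<\delta_u<\infty$ and $r_u\le4\delta_u/\varepsilon$. If $x$ and $a$ are within $6\delta_u$ of $u$, then*

$$\|x-\hat a\|^2\le(1+O(\varepsilon))\,r_x^2+O(\delta_u^2\chi(u)/\varepsilon).$$

*If also $\chi(u)<1$, then $\|x-\hat a\|\le r_x+\varepsilon^3\delta_u$.*

*Proof.* (a) We may assume that $\hat a=c_a\ne a$. Then $\|c_x-c_a\|$ is less than $\varepsilon r_a$ or more than $r_a/\varepsilon$. In the first case, use $\|x-c_a\|\le r_x+\varepsilon r_a$ and $r_a\le\|x-a\|+r_x$. In the second case, $\|x-c_a\|\ge\|c_x-c_a\|/2>r_a/(2\varepsilon)$, and so $\|x-a\|\ge(1-2\varepsilon)\|x-c_a\|$.

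(b) If $\chi(u)=1$, this follows from (a). Otherwise let $s=s_u$ and $g=g_C(c_u,s)=s\sqrt{\chi(u)}/\Lambda$. Both $a$ and $c_x$ are within $s/\varepsilon^2$ of $c_u$, so $r_a\le s/\varepsilon^2$. Hence $c_x$, and every center within $r_a/\varepsilon$ of $c_a$, lies within $\Lambda s$ of $c_u$. All these centers therefore lie within $g$ of $c_u$.

In particular $\|c_x-c_a\|\le2g$. If $\hat a\ne c_a$, then also $\varepsilon r_a\le2g$. In both cases

$$\|x-\hat a\|\le r_x+4g/\varepsilon\le r_x+\varepsilon^3\delta_u\sqrt{\chi(u)}.$$

Now square, using $(A+B)^2\le(1+\varepsilon)A^2+(1+1/\varepsilon)B^2$. □

*Proof of Theorem 1.* Apply the first bound of Lemma 1 twice. First take $\phi_x=\chi(x)$ on close or solitary items and 0 elsewhere. Then take the indicator of unserved items. By Lemmas 4 and 5 and by (2), with probability at least $1-3e^{-\lambda}$,

$$\sum_{\substack{\text{close or solitary}\\\text{non-events}}}w_x\delta_x^2\chi(x)=O(\varepsilon^2fT),\qquad\sum_{\substack{\text{unserved}\\\text{non-events}}}w_x\delta_x^2=O(\varepsilon fT).\tag{3}$$

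Assume (3) and fix a prefix. The *anchor* of a cluster is the last position its facility had while it owned that cluster. For an item $x$, let $a$ be the anchor of its cluster and put $E_x=\|x-\hat a\|$. The service cost is at most $\sum_xw_xE_x^2$.

Let $\ell_x\le\delta_x$ be the distance from $x$ to the facility it joined in step 4. It is 0 for an event. If $x$ joined a scout whose next move in the prefix is deep, let $m_x$ be the length of that move. Otherwise let $m_x=0$. By Lemma 2(a), $\|x-a\|\le\ell_x+10m_x/9$.

We show that $w_xE_x^2\le(1+O(\varepsilon))w_xr_x^2$, up to excess terms that total $O(\varepsilon fT)$.

*Case 1: $m_x\le\varepsilon\max\{\ell_x,r_x\}$.* Lemma 6(a) gives $E_x\le(1+O(\varepsilon))\max\{\ell_x,r_x\}$, so there is no excess if $\ell_x\le r_x$. Otherwise $x$ is a non-event with $r_x<\delta_x$, and Lemma 6(b) applies with $u=x$. There are four possibilities.

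- If $x$ is close, the excess is $O(w_x\delta_x^2\chi(x)/\varepsilon)$, which (3) covers.
- If $x$ is distant and $\chi(x)<1$, then $E_x\le r_x+100\varepsilon^3r_x$.
- If $x$ is contested but not unserved, then $\ell_x^2\le r_x^2+2\varepsilon s_x^2$ and $s_x\le200r_x$.
- If $x$ is unserved, the excess is $O(w_x\delta_x^2)$, which (3) covers.

*Case 2: $m_x>\varepsilon\max\{\ell_x,r_x\}$ and $\ell_x<m_x/4$.* Let $z$ be the deep move that defines $m_x$, so that $\delta_z=m_x$. We have $r_z\le r_x+5m_x/4\le4\delta_z/\varepsilon$, so $z$ is a solitary event. Lemma 6(b) with $u=z$ gives excess $O(w_x\delta_z^2\chi(z)/\varepsilon)$. By Lemma 2(c), the items charged to one $z$ have total weight at most $f/\delta_z^2$. By Lemma 4, the total excess is $O(fk\varepsilon^{-1}\log(1/\varepsilon))=O(\varepsilon fT)$.

*Case 3: $m_x>\varepsilon\max\{\ell_x,r_x\}$ and $\ell_x\ge m_x/4$.* Now $x$ is a non-event and $\ell_x=\delta_x$. Thus $\varepsilon\delta_x<m_x\le4\delta_x$ and $r_x\le4\delta_x/\varepsilon$.

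Consider any other scout present when $x$ arrived, at distance $\ell$ from the scout that $x$ joined. The later move is deep, so Lemma 2(b) gives $m_x/\varepsilon^4\le m_x+8\ell/7$. Therefore $\ell\ge\delta_x/(2\varepsilon^3)$. It follows that $\delta'_x\ge\delta_x/\varepsilon^2$, so $x$ is solitary. Since $\|x-a\|\le6\delta_x$, Lemma 6(b) with $u=x$ gives excess $O(w_x\delta_x^2\chi(x)/\varepsilon)$, which (3) covers. □

## B Proof of Theorem 2

Openings create at most $T(M+1)$ clusters, and each shallow move creates one more. Let $P$ be the set of final scout positions.

Just after a shallow move of length $\delta$ and scale $s$, another scout is at a distance in $[10\delta,\ \delta/\varepsilon^4)$ from the one that moved. By Lemma 2(b), their final distance lies in $[s,\Lambda s]$. So $\chi_P(c,s)=1$, where $c$ is the final position of the scout that moved. By Lemma 2(a), two moves of scale $s$ give final positions more than $s/9$ apart. Lemma 3 now bounds the number of shallow moves by $O(T\log(1/\varepsilon))$. This proves the first claim.

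A distant item has $p_x\le10^4w_xr_x^2/f$. By Lemma 1, with probability at least $1-e^{-\lambda}$, every prefix $Z$ contains $O(\mathrm{cost}(Z,C)/f+\lambda)$ distant events. By Lemma 4, there are $O(k\log(1/\varepsilon))$ close events with $\chi=1$. Apart from the first item, it remains to count the close openings $x$ with $\chi(x)<1$.

Let $x$ be such an opening, and write $\delta=\delta_x$. Every center is either within $\delta/50$ of $x$ or more than $\Lambda s_x$ from $c_x$. Hence

$$\big|\,r_v-\|v-x\|\,\big|\le\delta/50\qquad\text{whenever }\|v-x\|\le10\delta.\tag{4}$$

We choose an earlier event $z$ as the *witness* of $x$, according to why $x$ was not a move.

- Suppose $\delta'_x<10\delta$. Let $z$ be the later of the two events that put the two nearest scouts at their present positions. The other scout was already in place, so $\delta_z\le11\delta$. By (4), $z$ is distant.
- Otherwise the nearest scout has radius less than $\delta$. Let $z$ be the event that began its current stay. If $\delta_z<20\delta$, then $z$ is distant by (4). If not, Lemma 2(d) and (4) show that the items of this stay contribute at least $\frac{3f}{4\delta^2}(0.48\delta)^2\ge f/6$ to $\mathrm{cost}(Z,C)$.

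Stays are disjoint, so there are $O(\mathrm{cost}(Z,C)/f+\lambda)$ witnesses.

In every case $\delta\le\|z-x\|\le10\delta$. By (4), the value of $r_z$ then leaves $O(1)$ possibilities for $s_x$. Suppose two of these openings had the same witness and the same scale $s$. By Lemma 2(a), their centers would be between $s/4$ and $21s$ apart, contradicting $\chi<1$. So each witness accounts for $O(1)$ openings.

The number of scouts is therefore $O(\mathrm{cost}(Z,C)/f+k\log(1/\varepsilon)+\lambda)$, and (2) completes the proof. □

## C Proof of Theorem 3

It suffices to prove ratio $1+O(\varepsilon)$ for $\varepsilon\le\min\{1/100,\,1/(4b)\}$ and then rescale $\varepsilon$. Take $\lambda=\ln(4J/\eta)$, and choose

$$T=O\big(\varepsilon^{-2}(k\log^2(1/\varepsilon)\log(k/\varepsilon)+\lambda)\big)$$

large enough to satisfy (2).

**Cost.** The cost of a union of sets equals the sum of their costs plus the cost of their weighted means. So the final service cost is the sum of the service costs of all phases, each measured on its own items. Phase $i$ contributes at most $B_i$.

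Let $C$ be an optimal solution, and let $i^*$ be the least index with $B_{i^*}\ge4bC^*$. Call phase $i$ *old* if $i\le i^*-J$, and *recent* if $i^*-J<i\le i^*$. The input of a phase is the queue followed by the unread stream, and it is fixed before the phase tosses any coin. So with probability at least $1-\eta$, Theorems 1 and 2 hold for every recent phase that starts. Assume that they do.

A cluster containing two distinct stream points costs at least $1/2$. If $C^*=0$, then $i^*=0$, and the two theorems show that phase 0 reads the whole stream. Its cost is at most $B_0=1/4$, so it is zero.

Otherwise $C^*\ge1/2$ and $B_{i^*}<8bC^*$. The old phases contribute at most $2^{1-J}B_{i^*}\le\varepsilon^2C^*$.

No cluster of a recent phase enters the queue before phase $i^*$ ends. So the items taken by recent phases, together with those still waiting, represent disjoint sets of stream points. Each of these sets is a single point or a cluster of an old phase, and their internal costs total at most $\varepsilon^2C^*$. By the triangle inequality in $\ell_2$, the total cost of these items with respect to $C$ is at most

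$$\big(\sqrt{C^*}+\varepsilon\sqrt{C^*}\big)^2=(1+\varepsilon)^2C^*\le1.1\,C^*.$$

In phase $i^*$, Theorem 2 bounds the number of scouts by $0.275T+T/4<T$. Theorem 1 bounds the cost by $1.375\,C^*+B_{i^*}/4<B_{i^*}$. So no later phase starts. Summing Theorem 1 over the recent phases, the final service cost is at most

$$\varepsilon^2C^*+(1+b\varepsilon)(1+\varepsilon)^2C^*+2b\varepsilon B_{i^*}=(1+O(\varepsilon))\,C^*.$$

**Memory.** The number of nonempty clusters plus queued items increases only when a stream point is read. At that moment the queue is empty and at most $J$ phases hold clusters. By Theorem 2, this number is always $O(JT\log(1/\varepsilon))$, which gives (1). Each cluster stores its weight, mean and cost. Only the current phase keeps its facilities.

Scores are not stored. For each opening we keep its location and the numbers $\rho$ and $\gamma$ from Algorithm 2. To compute the score of $\tau$, start with the empty set and score 1, and replay the openings in order. At a member of $\tau$, add it to the set and divide the score by $2T+1$. At any other opening, if the set is nonempty, multiply the score by $2$, $1+\gamma$ or $1$, as step 1 prescribes.

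The values $\rho$ and $\gamma$ for a new opening, and its $M$ draws, can now be found by nested enumerations of the at most $(T+1)^q$ candidates. This takes $O(d+q)$ working words and $d\,T^{O(q)}$ time.

**Time.** Outside Algorithm 2, an item takes $O(\kappa d)$ time. There are at most $i^*+1=O(\log(2+C^*))$ phases. Each has at most $T$ openings and adds $O(\kappa)$ items to the queue. The stated bound follows. □

## D Proof of Theorem 4

The notation of this appendix is independent of the others. Let $m\ge3$ be odd, let $h=m-1$, and let $Q=2^\beta$ be the least power of two with $Q\ge100h$. Put $B=\beta m$. Choose $m$ as large as possible subject to $B^2\le\log_2k$. Then $h=\Omega(\sqrt{\log k}/\log\log k)$.

**A bilinear map.** Let $F$ be the field with $Q^m$ elements, and let $\mathrm{Tr}$ be its trace to $\mathbb F_Q$. Hyperplanes of $F$ are taken over $\mathbb F_Q$. Define

$$\Gamma(\psi,a)=a^Q\psi^{Q^2}+a\psi .$$

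This map is $\mathbb F_Q$-bilinear, and $\psi^Q\Gamma(\psi,a)=u^Q+u$ for $u=a\psi^{Q+1}$. The map $u\mapsto u^Q+u$ has kernel $\mathbb F_Q$, and its image is the kernel of the trace. Two facts follow.

- For $\psi\ne0$, the map $\Gamma(\psi,\cdot)$ is $Q$-to-one onto $H_\psi=\{z:\mathrm{Tr}(\psi^Qz)=0\}$. Every linear hyperplane has this form.
- For $a\ne0$, the map $\Gamma(\cdot,a)$ is also $Q$-to-one onto a hyperplane. Indeed, its kernel is $\{\psi:a\psi^{Q+1}\in\mathbb F_Q\}$. The map $\psi\mapsto\psi^{Q+1}$ is a bijection, because $\gcd(Q+1,Q^m-1)=1$ for odd $m$ and even $Q$.

**The points.** Identify $F$ with $\mathbb F_2^B$. There is an $\mathbb F_2$-linear map $L$ from binary $B\times B$ matrices onto $F$ with $L(\psi a^\top)=\Gamma(\psi,a)$. We call $L(x)$ the *label* of the matrix $x$.

Represent $x$ by a unit vector with coordinates indexed by pairs $(v,u)\in\mathbb F_2^B\times\mathbb F_2^B$. The coordinate is $2^{-B/2}$ if $v^\top x=u^\top$, and 0 otherwise. The vectors of $x$ and $x'$ have inner product $2^{-\mathrm{rank}(x-x')}$. Call them *adjacent* if this rank is 1. Adjacent points have squared distance 1, and other distinct points have squared distance at least $3/2$.

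Suppose $x'=x+\psi a^\top$ is adjacent to $x$. A sum of two rank-one binary matrices has rank two unless they share a factor. So every common neighbor of $x$ and $x'$ lies in one of the sets

$$\{x+\psi b^\top:b\in F\},\qquad\{x+\varphi a^\top:\varphi\in F\}.\tag{5}$$

In each of these sets the labels form an affine hyperplane, and each of those labels occurs $Q$ times.

Every label belongs to the same number $Qk_0$ of matrices, and $k_0\le2^{B^2}\le k$. Take $\lfloor k/k_0\rfloor$ copies of the construction in orthogonal subspaces, and put $k'=k_0\lfloor k/k_0\rfloor\ge k/2$. Points in different copies have squared distance 2 and are not adjacent.

**The stream.** Choose a uniformly random sequence $z_1,\dots,z_h\in F$ that is linearly independent over $\mathbb F_Q$. Round $t$ presents all the points with label $z_t$. Thus $n=k'Qh=O(k\log k)$.

The labels span some hyperplane $H_\psi$. In each copy, the matrices with labels in $H_\psi$ form $k_0$ cosets of $\{\psi b^\top:b\in F\}$. The points of a coset are pairwise adjacent. A cluster of $j$ pairwise adjacent points costs $(j-1)/2$, so $C^*\le n/2$.

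**Cheap partitions contain many triangles.** Consider a partition of the stream into $N$ parts, of cost at most $1.01\,n/2$. Choose $x$ uniformly from the stream and $x'$ uniformly from the part of $x$. The cost equals $\frac n2E\|x-x'\|^2$, and $\Pr[x=x']=N/n$. The two distance bounds above give

$$\Pr[x,x'\text{ are not adjacent}]\le0.02+3N/n.\tag{6}$$

Suppose an algorithm keeps $\kappa\le k'h/20$ clusters. For any execution, choose three points as follows.

- Choose $x$ uniformly from the stream, and let $t$ be its round.
- Choose $x'$ uniformly from the points of round $t$ that were in the cluster of $x$ at the end of round $t$.
- Independently choose $x''$ uniformly from the final cluster of $x$.

Call the execution *successful* if its final cost is at most $1.01\,C^*$, and fix a successful execution. Since clusters are never split, the sets from which $x'$ is chosen form a refinement of the final partition. This refinement has at most $\kappa h\le n/2000$ parts, and its cost is no larger.

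The point $x'$ is also uniform on the stream. So (6) applies to all three pairs, and the three points are pairwise adjacent with probability at least $0.93$.

By (5), at most $2Q$ common neighbors of an adjacent pair lie in any one round. So the probability that the three points are pairwise adjacent and $x''$ is in round $t$ is at most $2Q\kappa/n\le0.1$. Hence $x$ and $x''$ are in different rounds with probability at least $0.83$. By symmetry, $x''$ is in a later round with probability at least $0.415$.

Let $\mathcal E$ be the event that $x$ and $x'$ are adjacent and that some label $z_{t'}$ with $t'>t$ lies in one of the two affine hyperplanes given by (5). For every successful execution, $\mathcal E$ has probability at least $0.415-0.07>1/3$.

**Later rounds cannot be predicted.** We now bound the probability of $\mathcal E$ over all executions. The round $t$ is uniform. Given $t$, the pair $(x,x')$ depends only on the first $t$ rounds and on independent coins. Given these, each later label is uniform outside the span of $z_1,\dots,z_t$. It lies in a given affine hyperplane with probability at most

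$$\frac{Q^{m-1}}{Q^m-Q^{m-1}}=\frac1{Q-1}.$$

So $\Pr[\mathcal E]\le2h/(Q-1)$, and the algorithm succeeds with probability at most $6h/(Q-1)<0.1$. Since $k'h/20=\Omega(k\sqrt{\log k}/\log\log k)$, the theorem follows. □
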